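# A memory threshold for unit stepsizes in the limited-memory BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract** The limited-memory BFGS (L-BFGS) method is credited with the asymptotical one stepsize per line search property: near the solution, the line search accepts the unit stepsize. We study how much memory this property requires. Consider a run that converges to a nondegenerate minimizer of a $C^2$ function of $n$ variables, with initial matrices within a factor $\chi\geqslant2$ of the inverse Hessian. The usual Barzilai-Borwein scaling is covered, with $\chi$ twice the condition number. If the memory $m$ is at least $512n\log_2\chi$, we prove that the R-linear convergence factor is at most $2^{-m/(100n)}$, and that a nonmonotone line search with equally large memory eventually accepts every unit stepsize. Under a Wolfe line search with the usual parameters, at most $4n\log_2\chi$ of any $m$ consecutive late iterations reject it. Quadratic examples, with the identity as initial matrix and finitely many prescribed iterates, show that both orders $n\log\chi$ and $m/n$ are optimal in this class of methods. For the Barzilai-Borwein scaling and every $m$, we give a quadratic in at most $2m+4$ variables, and two starting points, for which a Wolfe line search rejects every unit stepsize.

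**Keywords** limited-memory BFGS method, unit stepsize, nonmonotone line search, Barzilai-Borwein scaling, convergence rate

**MSC(2010)** 65K05, 90C30, 90C53

## 1 Introduction

The L-BFGS method [12, 14] is a standard tool for the unconstrained optimization problem
$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$
Its iterates are given by
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{1.2}$$
where $g_k=\nabla f(x_k)$ and $\alpha_k>0$ is a stepsize. The matrix $H_k$ is obtained from an initial matrix $H_k^0$ by BFGS updates with the last $m$ pairs $s_i=x_{i+1}-x_i$, $y_i=g_{i+1}-g_i$. The usual initial matrix is built from a stepsize of Barzilai and Borwein [1],
$$H_k^0=\gamma_kI,\qquad \gamma_k=\frac{s_{k-1}^{\rm T}y_{k-1}}{\|y_{k-1}\|^2}. \tag{1.3}$$
Here $\|\cdot\|$ is the Euclidean norm. We write $\log$ for the logarithm to base 2.

Dai and Kou [7] identify one advantage that the L-BFGS and Barzilai-Borwein methods have over conjugate gradient methods: close to the solution, the first trial stepsize is accepted. They call this the *asymptotical one stepsize per line search property*, and they look for a conjugate gradient method that shares it. For the Barzilai-Borwein method with a nonmonotone line search, the property was established by Dai and Liao [8]. For the L-BFGS method, as far as we know, the evidence has been numerical [12].

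The existing theory does not explain this evidence. Liu and Nocedal [12] proved R-linear convergence for uniformly convex functions, and Mannel [13] weakened their assumptions, but these bounds do not improve as $m$ grows. Superlinear convergence is known for methods that change the stored pairs, by aggregation [2] or by greedy selection [9]. For the full BFGS method, Rodomanov and Nesterov [16] showed that local superlinear convergence begins after $O(n\log\kappa)$ iterations, where $\kappa$ is the condition number, and asked whether their results apply to L-BFGS. The obstacle is that $H_{k+1}$ is not an update of $H_k$, since each iteration discards a pair and changes the initial matrix. This leads to the following question. *How much memory makes the unit stepsize of the unmodified L-BFGS method reliable, and how fast does the method then converge?*

We answer it, up to absolute constants, for the class of initial matrices that lie within a factor $\chi$ of the inverse Hessian at a nondegenerate minimizer. If $m\geqslant512n\log\chi$, then the method converges locally without any line search, and its convergence factor is at most $2^{-m/(100n)}$. Along any run that converges to the minimizer, a nonmonotone line search with enough memory eventually accepts every unit stepsize. These results cover (1.3). Conversely, for $n\geqslant3$ and $m\geqslant18n$, both local convergence and eventual acceptance can fail when $m\leqslant\frac1{11}n\log\chi$, and the convergence factor can be as large as $2^{-10m/n}$ when $\chi=2$.

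The counterexamples just mentioned use $H_k^0=I$ and finitely many prescribed iterates. For the scaling (1.3) we prove a different negative result: whatever the memory, a Wolfe line search can reject every unit stepsize on a quadratic in at most $2m+4$ variables. The constants are not optimized. The sufficient memory exceeds $n$, and the examples show that this cannot be avoided in general.

The paper is organized as follows. Section 2 reviews the method. Section 3 analyzes a block of consecutive iterations. Section 4 derives the convergence rate and the one stepsize property, and Section 5 gives the examples. The last section lists some open questions.

## 2 A review of the L-BFGS method

Starting from a symmetric positive definite $H_k^0$, the matrix $H_k$ is obtained by applying
$$H\mapsto\Big(I-\frac{s_iy_i^{\rm T}}{s_i^{\rm T}y_i}\Big)H\Big(I-\frac{y_is_i^{\rm T}}{s_i^{\rm T}y_i}\Big)+\frac{s_is_i^{\rm T}}{s_i^{\rm T}y_i} \tag{2.1}$$
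for $i=k-m,\ldots,k-1$, in this order. Indices smaller than 1 are always omitted. Since our questions are asymptotic, we allow finitely many initial iterates to be prescribed. We assume that $g_k\neq0$ for all $k$.

Fix $0<c_1\leqslant\frac14$ and $\frac12\leqslant c_2<1$. These ranges contain the customary values $10^{-4}$ and $0.9$. We consider three stepsize rules.

**(U)** There is no line search, and $\alpha_k=1$.

**(N)** The stepsize is the first of $\alpha=1,\frac12,\frac14,\ldots$ that satisfies the nonmonotone condition of Grippo et al. [10],
$$f(x_k+\alpha d_k)\leqslant\max_{0\leqslant i\leqslant M}f(x_{k-i})+c_1\alpha g_k^{\rm T}d_k. \tag{2.2}$$

**(W)** The stepsize satisfies the Wolfe conditions
$$f(x_k+\alpha d_k)\leqslant f(x_k)+c_1\alpha g_k^{\rm T}d_k,\qquad \nabla f(x_k+\alpha d_k)^{\rm T}d_k\geqslant c_2g_k^{\rm T}d_k, \tag{2.3}$$
and $\alpha_k=1$ whenever this value satisfies them.

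**Assumption 2.1.** (i) The function $f$ is twice continuously differentiable near a stationary point $x^*$, and $G=\nabla^2f(x^*)$ is positive definite.

(ii) There is a constant $\chi\geqslant2$ such that the eigenvalues of $H_k^0G$ lie in $[1/\chi,\chi]$ whenever $x_{k-m},\ldots,x_k$ belong to some fixed neighborhood of $x^*$.

For the choice (1.3), $1/\gamma_k$ is a Rayleigh quotient of the average Hessian between $x_{k-1}$ and $x_k$. Hence (ii) holds with $\chi=2\kappa$, where $\kappa$ is the condition number of $G$. In this case $x_1$ and $x_2$ are regarded as prescribed.

From now on we work in the variable $e=G^{1/2}(x-x^*)$, and we keep the symbols $g_k,d_k,s_k,y_k,H_k,H_k^0$ for the transformed quantities. The update and the stepsize rules are invariant under this change. The Hessian at the solution becomes $I$, and (ii) becomes $\chi^{-1}I\preceq H_k^0\preceq\chi I$. Denote
$$u_i=\frac{s_i}{\|s_i\|},\qquad P_i=I-u_iu_i^{\rm T}.$$
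When $y_i=s_i$, the update (2.1) replaces $I-H$ by $P_i(I-H)P_i$. This projection form is classical [3]. It suggests comparing $H_k$ with
$$\bar H_k=I-Z_k^{\rm T}(I-H_k^0)Z_k,\qquad Z_k=P_{k-m}\cdots P_{k-1}. \tag{2.4}$$

**Lemma 2.2.** *Let Assumption 2.1 hold. For each $\zeta>0$ there is $\rho>0$ such that, if $\|e_i\|\leqslant\rho$ for $k-m\leqslant i\leqslant k$, then $\chi^{-1}I\preceq H_k^0\preceq\chi I$ and*
$$\|d_k+\bar H_ke_k\|\leqslant\zeta\|e_k\|. \tag{2.5}$$
*If $f$ is quadratic, then $d_k=-\bar H_ke_k$ for every $k$.*

*Proof.* The update (2.1) depends on the pair only through $u_i$ and $\hat y_i=y_i/\|s_i\|$. A composition of at most $m$ updates is uniformly continuous on the compact set defined by $\chi^{-1}I\preceq H_k^0\preceq\chi I$, $\|u_i\|=1$ and $\|\hat y_i-u_i\|\leqslant\frac12$. It equals $\bar H_k$ when all $\hat y_i=u_i$. As $\rho\to0$, continuity of the Hessian gives $\hat y_i-u_i\to0$ and $\|g_k-e_k\|/\|e_k\|\to0$ uniformly. Both differences vanish for a quadratic. □

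## 3 Analysis of the L-BFGS method

In this section we consider a block of $N\leqslant m$ consecutive steps, and number its points $e_0,\ldots,e_N$. No pair produced in the block is discarded during the block. Put
$$V_0=I,\qquad V_j=P_0\cdots P_{j-1},\qquad W_j=V_j^{\rm T}V_j.$$
The projections in (2.4) that precede the block have norm at most one. Absorbing them into the middle factor, we obtain
$$\bar H_j=I-V_j^{\rm T}T_jV_j,\qquad (1-\chi)I\preceq T_j\preceq(1-\chi^{-1})I,\qquad 0\leqslant j\leqslant N, \tag{3.1}$$
with symmetric $T_j$. We assume throughout the section that (3.1) and (2.5) hold for $0\leqslant j\leqslant N$. No relation between different $T_j$ is needed. This is how the analysis accommodates discarded pairs and changing initial matrices.

By (3.1),
$$\chi^{-1}I\preceq I-(1-\chi^{-1})W_j\preceq\bar H_j\preceq I+(\chi-1)W_j\preceq\chi I. \tag{3.2}$$
The two matrices next to $\bar H_j$ are full BFGS matrices, started from $\chi^{-1}I$ and $\chi I$ and updated along the L-BFGS steps. We follow their determinants, in the tradition of [4, 15, 16].

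**Lemma 3.1.** *Let $K>-1$ and $G_j=I+KW_j$. Then, for every vector $x$,*
$$\det G_{j+1}=(u_j^{\rm T}G_j^{-1}u_j)\det G_j, \tag{3.3}$$
$$x^{\rm T}G_{j+1}^{-1}x=(u_j^{\rm T}x)^2+\min_{t\in\mathbb R}\,(x-tu_j)^{\rm T}G_j^{-1}(x-tu_j). \tag{3.4}$$

*Proof.* We have $G_{j+1}=P_jG_jP_j+u_ju_j^{\rm T}$. In an orthonormal basis whose last vector is $u_j$, this says that $G_{j+1}={\rm diag}(G',1)$, where $G'$ is the leading block of $G_j$ of order $n-1$. Cramer's rule gives (3.3). Minimizing the quadratic form of $G_j^{-1}$ over the last coordinate gives the form of $(G')^{-1}$, which proves (3.4). □

Denote $t_j=u_j^{\rm T}\bar H_j^{-1}u_j$. For a quadratic function, $t_j$ is the exact stepsize along $d_j$. The next lemma shows that it is seldom far from one.

**Lemma 3.2.** *We have*
$$\sum_{j=0}^{N}|\log t_j|\leqslant2n\log\chi. \tag{3.5}$$

*Proof.* Let $b_j$ and $b_j'$ be the values of $u_j^{\rm T}G_j^{-1}u_j$ for $K=\chi^{-1}-1$ and $K=\chi-1$, respectively. Then $b_j'\leqslant1\leqslant b_j$, and (3.2) gives $b_j'\leqslant t_j\leqslant b_j$. Since $W_0=I$ and $0\preceq W_j\preceq I$, relation (3.3) yields
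$$\prod_{j=0}^Nb_j\leqslant\chi^n,\qquad\prod_{j=0}^Nb_j'\geqslant\chi^{-n}. \tag{3.6}$$
Now sum the inequalities $|\log t_j|\leqslant\log b_j-\log b_j'$. □

A nearly exact stepsize need not give much progress, because the direction may be poor. The main estimate of the paper shows that poor progress is also rare.

**Theorem 3.3.** *Let $0<\varepsilon\leqslant\frac12$ and $\zeta\leqslant\varepsilon/(100\chi^2)$. Suppose that $0<\alpha_j\leqslant\max\{1,3t_j\}$ for $j<N$, and that $J$ of these stepsizes differ from one. Then the number of indices $j<N$ with $\|e_{j+1}\|>\varepsilon\|e_j\|$ is at most*
$$4J+11n\log(\chi^{10}/\varepsilon). \tag{3.7}$$

*Proof.* Set $\delta=\varepsilon/(100\chi)$ and $K=(\chi/\delta)^2$, and define
$$R_j=(I+KW_j)^{-1},\qquad |x|_j=(x^{\rm T}R_jx)^{1/2}\leqslant\|x\|,\qquad a_j=1/|u_j|_j\geqslant1.$$
By (3.3) and $\chi\geqslant2$,
$$\prod_{j=0}^Na_j\leqslant(1+K)^{n/2}\leqslant(\chi^9/\varepsilon)^n. \tag{3.8}$$
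Let $b_j$ be as in Lemma 3.2 and put $\omega_j=(a_j^2b_j^2-1)^{1/2}$. Since $K\geqslant\chi-1$, relation (3.2) gives $a_j^{-2}\leqslant t_j\leqslant b_j$. Hence
$$|1-t_j|\leqslant\omega_j,\qquad(1-a_j^{-2})^{1/2}\leqslant\omega_j. \tag{3.9}$$

We shall follow the truncated relative length of the direction,
$$\mu_j=\min\Big\{\frac{\|d_j\|}{\|e_j\|},\frac12\Big\}.$$
By (2.5) and (3.2), we have $1/(2\chi)\leqslant\mu_j\leqslant1/2$. In particular,
$$2\delta\leqslant\delta/\varepsilon\leqslant\mu_j/50. \tag{3.10}$$
The plan is to show that each unit step with poor progress halves $\mu_j$, apart from factors controlled by (3.6) and (3.8).

Let $z_j=e_j+d_j$ be the trial point. It differs from $V_j^{\rm T}T_jV_je_j$ by a vector of norm at most $\zeta\|e_j\|$. Since $V_jR_jV_j^{\rm T}\preceq K^{-1}I$ and $\|T_j\|\leqslant\chi-1$, we get
$$|z_j|_j\leqslant2\delta\|e_j\|,\qquad\|z_j\|\leqslant\chi\|e_j\|. \tag{3.11}$$
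Multiplying $d_j+\bar H_je_j$ by $u_j^{\rm T}\bar H_j^{-1}$ gives $\big|u_j^{\rm T}e_j+t_j\|d_j\|\big|\leqslant\delta\|e_j\|$. Therefore
$$|u_j^{\rm T}e_{j+1}|\leqslant|\alpha_j-t_j|\,\|d_j\|+\delta\|e_j\|. \tag{3.12}$$
The vector $e_{j+1}-z_j$ is parallel to $u_j$, so (3.4) gives $|e_{j+1}|_{j+1}\leqslant|u_j^{\rm T}e_{j+1}|+|z_j|_j$. Combining this with (3.11), we obtain
$$\|d_{j+1}\|=a_{j+1}|z_{j+1}-e_{j+1}|_{j+1}\leqslant a_{j+1}\big(|u_j^{\rm T}e_{j+1}|+2\delta\|e_j\|+2\delta\|e_{j+1}\|\big).$$
Write $\theta_j=|u_j^{\rm T}e_{j+1}|/\|e_{j+1}\|$. It follows that
$$\mu_{j+1}\leqslant a_{j+1}(\theta_j+3\delta/\varepsilon)\quad\text{if }\|e_{j+1}\|\geqslant\varepsilon\|e_j\|. \tag{3.13}$$
We distinguish three cases.

*Case 1: $\alpha_j=1$ and $\|e_{j+1}\|\leqslant\varepsilon\|e_j\|$.* Then $\|d_j\|\geqslant\frac12\|e_j\|$, so $\mu_{j+1}\leqslant\frac12=\mu_j$.

*Case 2: $\alpha_j=1$ and $\|e_{j+1}\|>\varepsilon\|e_j\|$.* We claim that
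$$\theta_j\leqslant2\omega_j\mu_j+2\delta/\varepsilon. \tag{3.14}$$
If $\|d_j\|\leqslant\frac12\|e_j\|$, then $\|e_{j+1}\|\geqslant\frac12\|e_j\|$, and (3.14) follows from (3.9) and (3.12). Otherwise $\mu_j=\frac12$. In this situation we apply the Cauchy-Schwarz inequality to the forms $R_j$ and $I-R_j$:
$$|u_j^{\rm T}z_j|\leqslant|u_j^{\rm T}R_jz_j|+|u_j^{\rm T}(I-R_j)z_j|\leqslant2\delta\|e_j\|+(1-a_j^{-2})^{1/2}\|z_j\|.$$
Since $z_j=e_{j+1}$, this again gives (3.14).

Now $2\omega+\frac1{10}\leqslant\frac12(1+5\omega^2)\leqslant\frac12(1+\omega^2)^5$ for every real $\omega$. Thus (3.10), (3.13) and (3.14) imply
$$\mu_{j+1}\leqslant a_{j+1}\Big(2\omega_j+\frac1{10}\Big)\mu_j\leqslant\frac12a_{j+1}(a_jb_j)^{10}\mu_j. \tag{3.15}$$

*Case 3: $\alpha_j\neq1$.* Both $\alpha_j$ and $t_j$ lie in $(0,3b_j]$. If $6b_j\|d_j\|\leqslant\|e_j\|$, then $\|e_{j+1}\|\geqslant\frac12\|e_j\|$, and (3.12) gives $\theta_j\leqslant6b_j\mu_j+2\delta$. By (3.10) and (3.13),
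$$\mu_{j+1}\leqslant8a_{j+1}b_j\mu_j. \tag{3.16}$$
If $6b_j\|d_j\|>\|e_j\|$, then $\mu_{j+1}\leqslant\frac12\leqslant3b_j\mu_j$, and (3.16) holds as well.

Suppose that Case 2 occurs $J'$ times. Multiplying the inequalities over the block and using (3.6) and (3.8), we find
$$\frac1\chi\leqslant\frac{\mu_N}{\mu_0}\leqslant2^{3J-J'}(\chi^9/\varepsilon)^{11n}\chi^{10n}.$$
Hence $J'\leqslant3J+11n\log(\chi^{10}/\varepsilon)$. The number of indices in the statement is at most $J+J'$. □

**Corollary 3.4.** *Let $N\geqslant512n\log\chi$, and let the hypotheses of Theorem 3.3 hold with $\varepsilon=2^{-N/(44n)}$. Suppose that $J\leqslant4n\log\chi$ and that $\|e_{j+1}\|\leqslant\chi\|e_j\|$ for $j<N$. Then*
$$\|e_N\|\leqslant2^{-N^2/(100n)}\|e_0\|. \tag{3.17}$$

*Proof.* The bound (3.7) is at most $126n\log\chi+N/4\leqslant N/2$. Therefore $\|e_N\|\leqslant(\chi\varepsilon)^{N/2}\|e_0\|$. Finally, $\log(\chi\varepsilon)\leqslant(\frac1{512}-\frac1{44})\frac Nn\leqslant-\frac N{50n}$. □

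## 4 The asymptotical one stepsize per line search property

### 4.1 The method without line searches

**Theorem 4.1.** *Let Assumption 2.1 hold and let $m\geqslant512n\log\chi$. If the initial iterates $x_1,\ldots,x_{k_0}$ are sufficiently close to $x^*$, then the L-BFGS method with rule (U) satisfies*
$$\|e_{k+m}\|\leqslant2^{-m^2/(100n)}\|e_k\|\quad\text{for all }k\geqslant k_0. \tag{4.1}$$
*If $f$ is quadratic and the eigenvalue bound in Assumption 2.1(ii) holds at every iteration, the initial iterates may be arbitrary.*

*Proof.* Put $\varepsilon=2^{-m/(44n)}$ and $\zeta=\varepsilon/(100\chi^2)$, and take $\rho$ from Lemma 2.2. Suppose that the initial errors have norm at most $\chi^{-m}\rho$. By induction, the second inequality in (3.11) keeps the next $m$ errors in the ball of radius $\rho$. Corollary 3.4, with $N=m$ and $J=0$, then gives (4.1) for $k=k_0$.

Repeating the argument shows that all errors stay in the ball. Hence the corollary applies to every block. For a quadratic, (2.5) holds everywhere with $\zeta=0$, and no ball is needed. □

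### 4.2 The method with line searches

We now assume that $x_k\to x^*$. This holds from any starting point if the eigenvalues of $\nabla^2f$ and of all $H_k^0$ lie in a fixed compact subinterval of $(0,\infty)$. Indeed, $H_k$ and $H_k^{-1}$ are then bounded [12], and convergence follows from [12] for rule (W) and from [10] for rule (N).

**Theorem 4.2.** *Let Assumption 2.1 hold, and suppose that the L-BFGS method with rule (N) or (W) converges to $x^*$. Then the following statements hold for all sufficiently large $k$.*

(i) *For any memory $m$, at most $4n\log\chi$ of the iterations $k,\ldots,k+m-1$ reject the unit stepsize.*

(ii) *For every integer $N$ with $512n\log\chi\leqslant N\leqslant m$,*
$$\|e_{k+N}\|\leqslant2^{-N^2/(100n)}\|e_k\|. \tag{4.2}$$

*In particular, if $m\geqslant512n\log\chi$, then*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\leqslant2^{-m/(100n)}. \tag{4.3}$$

*Proof.* Lemma 2.2 gives $d_k=-\bar H_ke_k+o(\|e_k\|)$. By (3.2), the norms of $d_k$ and $e_k$ are comparable, and $t_k\in[1/\chi,\chi]$. Since $g_k=e_k+o(\|e_k\|)$, we obtain
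$$g_k^{\rm T}d_k=-(t_k+o(1))\|d_k\|^2,\qquad\nabla f(x_k+d_k)^{\rm T}d_k=(1-t_k+o(1))\|d_k\|^2. \tag{4.4}$$
For $\alpha=1$ and for $\alpha=\alpha_k$, Taylor's formula gives
$$f(x_k+\alpha d_k)-f(x_k)=\alpha g_k^{\rm T}d_k+\Big(\frac12+o(1)\Big)\alpha^2\|d_k\|^2. \tag{4.5}$$

Suppose that $|\log t_k|\leqslant\frac12$. Then $(1-c_1)t_k>0.53$ and $(1-c_2)t_k<0.71$. By (4.4) and (4.5), the unit stepsize satisfies (2.3), and hence (2.2), when $k$ is large. Each late rejection therefore contributes more than $\frac12$ to the sum in (3.5). This proves (i).

It remains to check the other hypotheses of Corollary 3.4. Under rule (N), we have $\alpha_k\leqslant1$, and (3.11) gives $\|e_{k+1}\|\leqslant\max\{\|e_k\|,\|z_k\|\}\leqslant\chi\|e_k\|$. Under rule (W), the function value decreases. Hence $\|e_{k+1}\|\leqslant(1+o(1))\|e_k\|$, and (4.4) and (4.5) give $\alpha_k\leqslant(2+o(1))t_k$. The required bound on $\zeta$ holds for large $k$ by Lemma 2.2. Thus (ii) follows from Corollary 3.4, and $N=m$ gives (4.3). □

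The step from a multi-step contraction to acceptance by a nonmonotone line search follows the idea used by Dai and Liao [8] for the Barzilai-Borwein method.

**Theorem 4.3.** *Let Assumption 2.1 hold, and suppose that the L-BFGS method with rule (N) converges to $x^*$. If*
$$\min\{m,M\}\geqslant512n\log\chi,$$
*then $\alpha_k=1$ for all sufficiently large $k$.*

*Proof.* Take $N=\lceil512n\log\chi\rceil$. By (4.2), we have $\|e_k\|\leqslant\chi^{-5}\|e_{k-N}\|$ for large $k$. Using (3.2), (3.11) and $c_1\leqslant\frac14$, we get
$$f(x_k+d_k)-f(x^*)-c_1g_k^{\rm T}d_k\leqslant\Big(\frac{\chi^2}2+\frac\chi4+o(1)\Big)\|e_k\|^2\leqslant\chi^{-8}\|e_{k-N}\|^2.$$
For large $k$, the last quantity is less than $f(x_{k-N})-f(x^*)$. Since $N\leqslant M$, condition (2.2) holds with $\alpha=1$. □

**Remark 4.4.** Suppose that all $H_k^0$ are multiples of the identity in the original variables, and that only $x_1$ is prescribed. If $f$ is a quadratic whose Hessian has $q$ distinct eigenvalues, the errors stay in a Krylov subspace of dimension at most $q$. If $f(x)=\phi(Cx)+\frac\lambda2\|x\|^2$, the iterates stay in ${\rm range}(C^{\rm T})+{\rm Span}\{x_1\}$. The results of this section then hold with $n$ replaced by $q$ or by ${\rm rank}(C)+1$, respectively. For such problems the sufficient memory can be far smaller than the number of variables.

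## 5 Lower bounds on the memory

In this section we give two families of quadratic examples. In both, the iteration repeats itself up to an orthogonal transformation and a change of scale. Examples with such a symmetry have been used for the conjugate gradient method [5] and for the BFGS method [6].

### 5.1 Sharpness of the threshold and of the rate

**Theorem 5.1.** *Let $n\geqslant3$ and $m\geqslant18n$, and take $H_k^0=I$ in the original variables. For each statement below there are a quadratic function with Hessian $A=I+\tau vv^{\rm T}$, where $\tau>0$ and $\|v\|=1$, and finitely many initial iterates, arbitrarily close to the minimizer, for which the statement holds.*

(a) *We have $1+\tau\leqslant2^{11m/n}$, and rule (U) gives $\|e_{k+1}\|=2\|e_k\|$ for all $k$.*

(b) *We have $1+\tau\leqslant2^{11m/n}$, and rule (N), with a given $M\geqslant1$, generates a convergent sequence and rejects every unit stepsize.*

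(c) *We have $1+\tau\leqslant2$, and all three rules give $\|e_{k+1}\|=2^{-10m/n}\|e_k\|$ for all $k$.*

In (a) and (b), Assumption 2.1 holds with any $\chi$ such that $m\leqslant\frac1{11}n\log\chi$. In (c), it holds with $\chi=2$. Hence the order of the memory in Theorems 4.1 and 4.3, and the order of the exponent in (4.3), cannot be improved.

Let $p$ be the even number in $\{n-2,n-1\}$. Then $p\geqslant\max\{2,n/2\}$ and $m\geqslant18p$. We work in dimension $p+1$ and leave any remaining variable at zero. We seek a run with a constant stepsize $\alpha$ and a constant error ratio $r$, as follows.

- In case (a), $\alpha=1$ and $r=2$.
- In case (b), $\alpha=\frac12$, and $r\in(\frac23,1)$ solves $r^{-2M}=1+r+r^2$.
- In case (c), $\alpha=1$ and $r=2^{-10m/n}<\frac1{10}$.

Let $\xi_1,\ldots,\xi_p$ be distinct numbers, forming $p/2$ conjugate pairs, with
$$0<|\xi_j|<1,\qquad 2\pi/3\leqslant|\arg\xi_j|\leqslant5\pi/6. \tag{5.1}$$
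Note that (5.1) implies $\frac12\leqslant|1+\xi_j|\leqslant1$ and $|r-\xi_j|\geqslant|\xi_j|$. Define
$$\beta(t)=\prod_{j=1}^p\frac{1-\xi_jt}{t-\xi_j},\qquad\beta_0=\beta(0)=\prod_{j=1}^p|\xi_j|^{-1},\qquad b=\beta(r).$$
The function $\beta$ is positive on the real line, and $\beta(1/t)=1/\beta(t)$.

**Lemma 5.2.** *Under (5.1), for $0<t<1$,*
$$1<\beta(t)\leqslant\min\big\{\beta_0^{1-t},\ t^{-(2/3)\ln\beta_0}\big\}. \tag{5.2}$$
*Moreover, in each of the three cases, the numbers $\xi_j$ and a number $\eta>0$ can be chosen so that*
$$\xi_j^m(r-\xi_j)=\eta(1+\xi_j)\ \text{ for all }j,\qquad\alpha\beta_0=r+b,\qquad\beta_0\leqslant4.4. \tag{5.3}$$

*Proof.* Let $\xi$ move along a ray in the sector (5.1). The quantity $\ln|(1-\xi t)/(t-\xi)|$ vanishes at $|\xi|=1$. Its derivative with respect to $-\ln|\xi|$ is
$${\rm Re}\,\frac{1-t^2}{1+t^2-t(\xi+1/\xi)}.$$
Since ${\rm Re}(\xi+1/\xi)\leqslant-1$, this derivative lies in $(0,\vartheta]$, where $\vartheta=(1-t^2)/(1+t+t^2)$. Clearly $\vartheta\leqslant1-t$. With $x=\ln(1/t)$ we also have $\vartheta=2\sinh x/(1+2\cosh x)\leqslant2x/3$, by differentiation. Integrating along the rays and summing over $j$ proves (5.2).

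To construct the roots, consider the function
$$\psi(w)=\ln(1+\exp w)-\ln(r-\exp w)$$
with principal logarithms, on the rectangle $-1\leqslant{\rm Re}\,w\leqslant0$, $2\pi/3\leqslant{\rm Im}\,w\leqslant5\pi/6$. On this rectangle,
$$-2\leqslant{\rm Re}\,\psi\leqslant1,\qquad0<{\rm Im}\,\psi<\pi,\qquad|\psi'|\leqslant3.$$
Since $m\geqslant18p$, we can select $p/2$ integers $l$ in $[m/3,\,5m/12-1/2]$. For each of them and each $\lambda\in[2,m-2]$, the map
$$w\mapsto(\psi(w)-\lambda+2\pi{\rm i}l)/m$$
is a contraction of the rectangle into itself. Its fixed point has negative real part and depends continuously on $\lambda$. Different $l$ give different fixed points.

The exponentials of these points and their conjugates satisfy (5.1) and the first relation in (5.3), with $\eta=\exp(-\lambda)$. They also satisfy
$$p(\lambda-1)/m\leqslant\ln\beta_0\leqslant p(\lambda+2)/m.$$
Thus $\beta_0<1.4$ at $\lambda=2$, and $\beta_0>4.4$ at $\lambda=m-2$. Choose an interval of $\lambda$ on which $\beta_0$ passes from $1.4$ to $4.4$ and stays between these values. It suffices to show that $\alpha\beta_0-r-b$ changes sign on this interval.

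Let $\beta_0=1.4$. The expression is negative in case (a) because $r=2$, and in case (b) because $b>1$. In case (c), we use
$$\Big|\frac{1-\xi r}{r-\xi}\Big|\geqslant\frac{1+r|\xi|}{r+|\xi|}\geqslant\frac{1-r(|\xi|^{-1}-|\xi|)}{|\xi|}.$$
Superadditivity of $\sinh$ on $[0,\infty)$ gives $\sum_j(|\xi_j|^{-1}-|\xi_j|)\leqslant\beta_0-\beta_0^{-1}$. Hence $b\geqslant\beta_0-r(\beta_0^2-1)>\beta_0-r$, and the expression is again negative.

Let $\beta_0=4.4$, and apply (5.2). In case (a), we have $b<1$, so $r+b<3$. In case (b), we have $b<1/r$ because $\ln4.4<\frac32$, so $r+b<13/6<2.2$. In case (c), we have $b\leqslant\beta_0^{1-r}\leqslant(1-r)\beta_0+r<\beta_0-r$. The expression is positive in all three cases. □

*Proof of Theorem 5.1.* Take the numbers given by Lemma 5.2.

*Step 1: an orthogonal matrix.* We use the construction underlying Szegő quadrature [11]. The function $t/\beta(t)$ maps the unit circle to itself with winding number $p+1$. Its argument increases with speed
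$$\sigma(t)=1+\sum_{j=1}^p\frac{1-|\xi_j|^2}{|t-\xi_j|^2}.$$
It therefore takes the value $-1$ at $p+1$ distinct points $\varphi_l$ of the circle. These points are closed under conjugation and include $-1$. Partial fractions give
$$C(t):=\frac1{1+t/\beta(t)}=\sum_l\frac1{\sigma(\varphi_l)}\cdot\frac1{1-t/\varphi_l}.$$
The weights are positive, agree at conjugate points, and sum to $C(0)=1$. Hence there are a real orthogonal matrix $U$ with eigenvalues $\varphi_l$, and a real unit vector $u$, such that $u^{\rm T}(I-tU)^{-1}u=C(t)$. Let $v$ be a unit vector with $Uv=-v$. Then
$$u^{\rm T}Uu=C'(0)=-1/\beta_0,\qquad(v^{\rm T}u)^{-2}=\sigma(-1)\leqslant1+8\ln\beta_0\leqslant13. \tag{5.4}$$

Put $P=I-uu^{\rm T}$ and $S=PU$. The determinant formula for a rank-one change gives
$$\det(tI-S)=\det(tI-U)\,(1-C(t))=t\prod_{j=1}^p(t-\xi_j).$$
Thus the restriction of $S$ to $u^\perp$ has the simple eigenvalues $\xi_j$. By (5.3),
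$$S^m(rI-S)=\eta(I+S)\quad\text{on }u^\perp. \tag{5.5}$$

*Step 2: the run.* Define, for all integers $k$,
$$e_0=(I-U/r)^{-1}u,\qquad e_k=r^kU^{-k}e_0.$$
Then $s_{k-1}=r^kU^{-k}u$. In the transformed variables the initial matrix is $A=I+\tau vv^{\rm T}$, which commutes with $U$. It is therefore enough to check the iteration $k=0$.

At that iteration the stored directions are $u,Uu,\ldots,U^{m-1}u$, from the newest to the oldest. Hence $Z_0^{\rm T}=S^mU^{-m}$, and (2.4) gives the trial point
$$e_0+d_0=-\tau(S^mv)(S^mv)^{\rm T}e_0. \tag{5.6}$$
We need this point to equal
$$z=e_0+(e_1-e_0)/\alpha=e_0+(r/\alpha)U^{\rm T}u.$$

We have $u^{\rm T}e_0=C(1/r)=r/(r+b)$. Together with (5.3) and (5.4), this gives $u^{\rm T}z=0$. Put $h=PU^{\rm T}u=U^{\rm T}u+u/\beta_0$. Then $z=Pe_0+(r/\alpha)h$, and $Sz=rPe_0$ because $Ue_0=r(e_0-u)$. Consequently,
$$(rI-S)z=(r^2/\alpha)h,\qquad Su=\beta_0Sh,\qquad(I+S)v=(v^{\rm T}u)u.$$
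Using these relations, then (5.5) and (5.3), we obtain
$$(I+S)S^mv=\beta_0(v^{\rm T}u)S^mh=\nu(I+S)z,\qquad\nu=\frac{\eta(r+b)\,v^{\rm T}u}{r^2}.$$
Since $I+S$ is nonsingular, $S^mv=\nu z$. Therefore (5.6) equals $z$ if we take
$$\tau=-\frac1{\nu^2z^{\rm T}e_0}. \tag{5.7}$$

*Step 3: the sign and size of $\tau$.* The identity $\|e_0-u\|=\|e_0\|/r$ gives $(1-r^{-2})\|e_0\|^2=(r-b)/(r+b)$. Hence
$$e_1^{\rm T}e_0=r^2(\|e_0\|^2-u^{\rm T}e_0)=-\frac{r^3}{r+b}\cdot\frac{1-rb}{1-r^2}. \tag{5.8}$$
We claim that $z^{\rm T}e_0\leqslant-r^3/64$.

- In case (a), we have $z=e_1$ and $\beta_0=2+b<3$. By (5.2), $b\geqslant3^{-1/2}$, so (5.8) is less than $-\frac18$.
- In case (b), we have $rb<1$ by (5.2), so $e_1^{\rm T}e_0<0$. Since $z=2e_1-e_0$ and $\|e_0\|\geqslant r/(1+r)$, we get $z^{\rm T}e_0<-0.16$.
- In case (c), we have $z=e_1$, $r+b\leqslant4.4$ and $rb\leqslant0.44$. Thus (5.8) is less than $-r^3/8$.

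This proves the claim, and so $\tau>0$. Applying (5.3) to a root of largest modulus gives $\eta\geqslant4.4^{-(m+1)/p}$. Since $r+b>1$ and $m/p\geqslant18$, relations (5.4) and (5.7) yield
$$\tau\leqslant\frac{832\,r}{\eta^2}\leqslant3661\,r\cdot20^{m/p}\leqslant r\,2^{5m/p}\leqslant r\,2^{10m/n}.$$
This gives the stated bounds on $1+\tau$.

*Step 4: the stepsize rules.* The iteration is homogeneous, so the run may be scaled freely. Scale it so that $\|e_0\|=1$, and take $f=\frac12\|e\|^2$. Case (a) needs no check.

In case (b), the maximum in (2.2) is $\frac12r^{-2M}=\frac12(1+r+r^2)$. The unit stepsize is rejected because $\|z\|^2>1+4r^2>1+r+r^2$. The stepsize $\frac12$ is accepted because
$$\tfrac12r^2-c_1e_0^{\rm T}(e_1-e_0)\leqslant\tfrac12r^2+\tfrac14(1+r).$$

In case (c), we have $1-r\leqslant-e_0^{\rm T}d_0\leqslant1+r$ and $|e_1^{\rm T}d_0|\leqslant r(1+r)$. Since $r<\frac1{10}$, the unit stepsize satisfies (2.3), and hence (2.2).

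Prescribing $m+1$ consecutive points of the run, or $\max\{m,M\}+1$ points in case (b), completes the proof. □

**Remark 5.3.** If $54\leqslant m<18n$, Theorem 5.1 can be applied in $\lfloor m/18\rfloor$ of the variables. Then (a) and (b) hold with a condition number bounded by an absolute constant. All these Hessians have only two distinct eigenvalues. Thus the restriction to a single prescribed point in Remark 4.4 is essential.

### 5.2 The Barzilai-Borwein scaling with a Wolfe line search

For the scaling (1.3), Theorem 4.2(i) bounds the asymptotic fraction of rejected unit stepsizes by $4n\log(2\kappa)/m$. The next example shows that this fraction can equal one when $m$ is about $n/2$, even for a moderate condition number.

**Theorem 5.4.** *Let $m\geqslant1$ and $R=\max\{4,1/(1-c_2)\}$. Consider the L-BFGS method with the scaling (1.3) and rule (W), where the exact stepsize is taken whenever the unit stepsize is rejected. There are a strictly convex quadratic in at most $2m+4$ variables, with condition number at most $9R$, and two starting points, for which the method never terminates and rejects every unit stepsize.*

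For $c_2=0.9$, the condition number is at most 90. On a quadratic, the exact stepsize is the one returned by quadratic interpolation, and it satisfies (2.3).

*Proof.* Let $N$ be the even number in $\{m+1,m+2\}$ and put $n=2N$. Matrix indices are taken modulo $n$. Let $\Pi$ be the cyclic shift, and let ${\rm dist}$ denote the cyclic distance. Define
$$L=\tfrac54I-\tfrac12(\Pi+\Pi^{\rm T}),\qquad\Gamma_{ij}=2^{-{\rm dist}(i,j)},\qquad D={\rm diag}(q_i),$$
where $q_i$ alternates between $1$ and $R$. Direct multiplication gives
$$\Gamma L=\tfrac34(I-2^{-N}\Pi^N). \tag{5.9}$$
The eigenvalues of $L$ lie in $[\frac14,\frac94]$. Since circulant matrices commute, (5.9) shows that $\Gamma$ is positive definite.

Let $X=\Gamma^{1/2}$, with columns $v_i$, and put $A=XLDX^{-1}$. As $N$ is even, $D$ commutes with the right-hand side of (5.9). Hence $X^{\rm T}AX=\Gamma LD$ is symmetric positive definite, and so is $A$. The eigenvalues of $A$ are those of $D^{1/2}LD^{1/2}$, so its condition number is at most $9R$.

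Take $A$ as the Hessian. In the transformed variables, the initial matrix is $\gamma_kA$, with $1/\gamma_k=s_{k-1}^{\rm T}As_{k-1}/\|s_{k-1}\|^2$. Define $e_k=2^{-k}v_k$. Then
$$e_i^{\rm T}e_j=4^{-\max\{i,j\}}\ \text{ if }|i-j|\leqslant N,\qquad Ae_k=q_k\Big(\frac14s_{k-1}-s_k\Big). \tag{5.10}$$
Since $N\geqslant m+1$, the stored steps at any iteration $k\geqslant2$ are mutually orthogonal, and they are orthogonal to $e_k$ and $s_k$. Thus $Z_k$ is an orthogonal projection that fixes $e_k$ and $s_k$ and annihilates $s_{k-1}$. By (2.4) and (5.10),
$$d_k=-\gamma_kZ_k^{\rm T}Ae_k=\gamma_kq_ks_k,\qquad1/\gamma_k=q_{k-1}+\tfrac14q_k.$$
Because $e_{k+1}^{\rm T}s_k=0$, the exact line search leads to $e_{k+1}$, with stepsize
$$t_k=\frac1{\gamma_kq_k}=\frac14+\frac{q_{k-1}}{q_k}.$$
If $q_k=R$, then $t_k\leqslant\frac12$, and the unit stepsize violates the first condition in (2.3). If $q_k=1$, then $t_k>1/(1-c_2)$, and it violates the second. By induction, the method started from $e_1$ and $e_2$ generates the whole sequence and rejects every unit stepsize. □

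## 6 Conclusions and discussions

We have determined, up to absolute constants, the memory that guarantees the asymptotical one stepsize per line search property of the L-BFGS method with a nonmonotone line search of sufficient memory. For initial matrices within a factor $\chi$ of the inverse Hessian at a nondegenerate minimizer, it is of order $n\log\chi$. Above this threshold, the worst-case local convergence factor is $2^{-\Theta(m/n)}$ for $n\geqslant3$. With the standard scaling and a Wolfe line search, no fixed memory guarantees the property in all dimensions. This should be kept in mind when the property is used to compare L-BFGS with conjugate gradient methods, as in [7].

The following questions remain open.

(1) Is a memory of order $n\log\kappa$ also necessary for the particular scaling (1.3)? Theorem 5.1 uses a fixed initial matrix, and Theorem 5.4 concerns only the Wolfe line search.

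(2) For fixed $n$ and $\chi$, can a Wolfe line search reject infinitely many unit stepsizes however large $m$ is? Theorem 4.2 bounds only their frequency.

(3) What are the best constants in the threshold and in the exponent?

(4) Which classes of functions, beyond those in Remark 4.4, admit a threshold much smaller than $n$?
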